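# Knowing What Matters: The Price of Cost-Agnostic Learning for Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is correctly specified, instance weights are often regarded as unnecessary for training. We show that this view fails on a fixed data distribution, and we determine by how much. We study two-class imbalanced classification with feature-dependent costs, a known feature distribution, and a tail-class probability that is linear in a norm-bounded head. The *price* of ignoring costs is the smallest factor within which one cost-agnostic learner can match the minimax excess risk of every cost function. For every feature distribution whose support meets all directions, the price is $\Theta(\sqrt\kappa)$, where $\kappa$ is an explicit function of the feature spectrum. With about $n$ tail instances its largest value is $\Theta(n^{1/6})$, and a spectral cutoff attains the optimal factor up to a constant.

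This lower bound uses costs concentrated on very rare regions. Using low-degree polynomials, we also construct features with price $2^{\Omega(\sqrt{\log n})}$ for which the dimension is at most $n$, costly regions have probability at least $n^{-1/3}$, and costs are seen only on the training set. Finally, for arbitrary models on a finite domain and costs in $[0,1]$, one learner achieves the square root of every minimax risk, and this exponent is optimal.

## Introduction

In long-tailed data, errors on some rare instances are much more expensive than errors on others. He et al. (2024) formalize this as *cost-aware* long-tailed classification. Training and testing data share one distribution, costs vary across instances, and costly instances tend to have similar features. They retrain linear heads on frozen features, guided by the costs, and bound the risk region by region. Their premise is that cost information is essential for learning. Their experiments support it, but an upper bound for one method cannot exclude a better method that never looks at the costs.

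Much existing theory points the other way. In well-specified problems, unweighted maximum likelihood is optimal for large samples (Ge et al. 2024), and unweighted kernel ridge regression is nearly optimal in the worst case over bounded weights (Ma, Pathak, and Wainwright 2023). Neither result settles the question for a given distribution, a given cost function and few tail instances.

In this paper, we settle it up to universal constants for two-class linear heads whose features meet all directions. The price of ignoring costs depends only on the feature spectrum and the number of tail instances, and it can be polynomial (Theorem 2). The lower bound covers all cost-agnostic learners, whatever class rebalancing, augmentation or nonlinear output they use.

The reason is the correlation between features and costs. The mean feature of a costly region identifies one direction along which the head must be accurate, and all training instances can be used to estimate that one coefficient. A single test instance reveals almost nothing about this direction.

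We first determine the minimax risk of each cost function (Theorem 1). After the main theorem, we show that a gap exceeding every power of $\log n$ can remain when costs are moderate and observed only during training (Theorem 3). We then give the sharp worst-case law for arbitrary models on finite domains (Theorem 4).

## Related Work

### Cost-Aware Long-Tailed Classification

Class-level costs are traditionally handled by rescaling (Elkan 2001), and long tails by adjusted margins (Cao et al. 2019) or by retraining heads on frozen features (Kang et al. 2020). He et al. (2024) and Cortes et al. (2026) give upper bounds with instance-level costs. Our cost-agnostic learners know the class imbalance and lack only the instance-level costs.

### Weighting under Covariate Shift

A feature-dependent cost acts as a target distribution. For squared loss and a *known* target, minimax linear regression under an elliptical constraint is well understood (Lei, Hu, and Lee 2021; Pathak, Wainwright, and Xiao 2024). Theorem 1 adapts the variational approach of the latter paper to classification.

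For an unknown loss, Cai, Low, and Zhao (2007) prove a logarithmic conflict between global and pointwise risks. Bickel and Ritov (2003) limit the use of one estimate for many functionals. Our learners may estimate each test point separately. To our knowledge, their optimal factor over all targets was unknown, and a polylogarithmic factor had not been excluded.

### Region-Based and Multi-Group Learning

In realizable binary classification, one learner matches the VC bound of every group up to logarithms (Ardeshir et al. 2026; Bergam, Deng, and Hsu 2026). The latter paper also proves a price of $\Theta(\sqrt N)$ in the leave-one-out model. We borrow its notion of price and apply it to i.i.d. noisy data, with the minimax risk of the actual feature distribution as the benchmark.

## Theoretical Framework

In this section, we introduce the model and then characterize the risk attainable when the costs are known.

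### Problem Setup

An input $x\sim P$ has a feature $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$. The matrix $\Sigma=\mathbb E[\phi\phi^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The label $y=+1$ denotes the tail class and $y=-1$ the head class, with

$$\Pr(y=+1\mid x)=\alpha\,(1+f_w(x)),\qquad f_w(x)=\langle w,\phi(x)\rangle,\qquad \|w\|\le\tfrac12 .$$

Here $\alpha\in(0,\frac12]$ is the base rate of the tail class. The training set $D$ consists of $N$ independent pairs $(x_i,y_i)$. We put $n=\alpha N$ and assume $n\ge1$. The expected number of tail instances lies between $n/2$ and $3n/2$.

A cost function is a bounded measurable $c\ge0$. An error costs $c(x)$ on a head instance and $c(x)(1-\alpha)/\alpha$ on a tail instance. At $x$, the expected costs of predicting $-1$ and $+1$ differ by $c(x)f_w(x)$. Hence a learner $\mathcal A$ with output $h$ has expected excess risk

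$$\mathcal E(\mathcal A;w,c)=\mathbb E\big[c(x)\,(-h(x)f_w(x))_+\big].$$

Learners may be randomized, may output any classifier, and know $P$, $\phi$ and $\alpha$. Define

$$\mathcal E(\mathcal A;c)=\sup_w\mathcal E(\mathcal A;w,c),\qquad \mathfrak M(c)=\inf_{\mathcal A}\mathcal E(\mathcal A;c),$$

$$\mathrm{Price}=\inf_{\mathcal A}\ \sup_{c:\ \mathfrak M(c)>0}\ \frac{\mathcal E(\mathcal A;c)}{\mathfrak M(c)} .$$

The learner in $\mathfrak M(c)$ is *cost-aware*, since it is chosen after $c$. The learner in the price is *cost-agnostic*.

We write $\|v\|_M=\sqrt{v^\top Mv}$ and

$$V=(n\Sigma)^{-1},\qquad z_i=\frac{\mathbb I[y_i=1]-\alpha}{\alpha},\qquad \bar w=\Sigma^{-1}\frac1N\sum_{i=1}^N z_i\phi(x_i).$$

### The Minimax Cost-Aware Risk

**Theorem 1.** *For every feature distribution and cost function as above, let*

$$\Psi(c)=\max\big\{\mathbb E[c(x)\|\phi(x)\|_\Omega]:\ 0\preceq\Omega\preceq V,\ \operatorname{tr}\Omega\le1\big\}.\tag{1}$$

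*Then $\Psi(c)/80\le\mathfrak M(c)\le2\Psi(c)$.*

**Remark 1.** Suppose that regions $R_1,\dots,R_K$ partition the inputs, and that $R_k$ has probability $p_k$, costs at most $c_k$, feature mean $\mu_k$ and feature covariance $C_k$. The triangle and Jensen inequalities in (1) give

$$\mathfrak M(c)\le2\sum_{k=1}^K p_kc_k\Big(\|\mu_k\|_V+\sqrt{\min\{\lambda_{\max}(C_k),\operatorname{tr}(VC_k)\}}\Big).$$

This is a counterpart, in our model, of the region-based bound of He et al. (2024). A region can have large total feature variance and still be easy, provided the variance is small in each direction. Such regions are where knowing the costs pays off.

## The Price of Ignoring Costs

In this section, we compare cost-agnostic learners with the benchmark of Theorem 1.

### A Spectral Characterization

Put $\lambda_{d+1}=0$ and define

$$\kappa=\min_{0\le k\le d}\ \max\Big\{1,\ \sum_{j\le k}\frac1{n\lambda_j},\ n\lambda_{k+1}\Big\}.\tag{2}$$

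**Algorithm 1** Cost-agnostic spectral cutoff

1. Choose $k$ attaining the minimum in (2).
2. Let $\Pi$ project onto the first $k$ eigenvectors of $\Sigma$.
3. Output $h(x)=\operatorname{sign}\langle\Pi\bar w,\phi(x)\rangle$.

We say that the features *meet all directions* if every nonempty open cone of $\mathbb R^d$ contains $\phi(x)$ with positive probability. A positive density near the origin, or on the unit sphere, suffices.

**Theorem 2.** *For every feature distribution, Algorithm 1 has excess risk at most $160\sqrt\kappa\,\mathfrak M(c)$ for all $w$ and $c$. If the features meet all directions, then*

$$\frac{\sqrt\kappa}{64}\ \le\ \mathrm{Price}\ \le\ 160\sqrt\kappa .$$

*Under the same condition, the price for the weighted squared loss $\mathbb E[c\,(\hat f-f_w)^2]$ is $\Theta(\kappa)$, with universal constants.*

**Remark 2.** We always have $\kappa\le\min\{\sqrt d,n^{1/3}\}$. To see this, keep the eigenvalues with $n\lambda_j>\theta$. Since $\operatorname{tr}\Sigma\le1$, there are at most $\min\{d,n/\theta\}$ of them. Now take $\theta=\sqrt d$ or $\theta=n^{1/3}$. Table 1 shows that both bounds are attained.

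| Feature spectrum | $\kappa$ | Price |
|---|---|---|
| any, with $n\ge\operatorname{tr}\Sigma^{-1}$ | $1$ | $\Theta(1)$ |
| $\lambda_j=1/d$, with $d\le n\le d^2$ | $\min\{n/d,\ d^2/n\}$ | $\Theta(\sqrt\kappa)$ |
| $\lambda_j=1/d$, with $n=d^{3/2}$ | $n^{1/3}$ | $\Theta(n^{1/6})$ |
| $\lambda_j\asymp j^{-\beta}$, with $\beta>1$ fixed and $d\ge n$ | $\Theta(n^{1/(2\beta+1)})$ | $\Theta(n^{1/(4\beta+2)})$ |

*Table 1: The price for features that meet all directions.*

The first row agrees with the large-sample optimality of unweighted estimation. For power-law spectra in high dimension, the price grows polynomially with the sample size.

### Costs Observed Only on the Training Set

The lower bound in Theorem 2 uses very rare regions, and for some distributions it must. Let the features be uniform on the sphere, let $n\le d^2$, and let $c$ indicate a region of probability $p$. Taking $\Omega=I/d$ gives $\Psi(c)\ge p/\sqrt d$, while spherical concentration gives $\mathbb E[c|f_w|]=O(p\sqrt{\log(2/p)/d})$. So every learner is within $O(\sqrt{\log(2/p)})$ of optimal.

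One might therefore expect a polylogarithmic price whenever the costly region is well represented in the training set. This is false.

**Theorem 3.** *Let $r\ge17$ and $1/\alpha\ge2$ be integers. Put $n=2^{4r^2+r}$ and $s=2^{r/2}$, so that $s\ge\frac12\,2^{\frac14\sqrt{\log_2n}}$. There are unit-norm features in dimension $d\le n$ with $\Sigma=I/d$, and a family of regions, each of the same probability $p\ge n^{-1/3}$, for which the following hold with $\varepsilon=p/\sqrt d$.*

1. *One polynomial-time learner, given the costs of the training instances only, has excess risk at most $3\varepsilon$ for every $w$ and every cost $c=\mathbb I_R$ with $R$ in the family.*
2. *Every cost-agnostic learner, even with up to $sN$ training instances, has excess risk at least $s\varepsilon/8$ for some $w$ and some such $c$.*

The inputs are the line–polynomial pairs of low-degree testing (Rubinfeld and Sudan 1996). The construction replaces a hypercube by a Reed–Muller code, an idea also used by Barak et al. (2015).

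### Arbitrary Models

We now replace the linear heads by any family of functions $f$ with values in $[-1,1]$, keeping the other definitions.

**Theorem 4.** *For every finite input space, every $P$ and every such family, one cost-agnostic learner satisfies $\mathcal E(\mathcal A;c)\le\sqrt{\mathfrak M(c)}$ for all costs $0\le c\le1$.*

*The exponent $1/2$ is optimal. For every $n\ge8$, there is a problem with $\|\phi\|_\infty\le1$, $\|w\|_1\le\frac12$ and $\log d=O(n^{2/3})$, together with a family of $\{0,1\}$-valued costs, such that $\mathfrak M(c)\le4n^{-2/3}$ throughout the family. Every cost-agnostic learner has $\mathcal E(\mathcal A;c)\ge n^{-1/3}/8$ for some $c$ in this family.*

## Limitations and Conclusion

For well-specified linear heads, cost information can be worth a polynomial factor in risk. When the features meet all directions, their spectrum determines this factor up to constants. Three limitations remain:

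1. We treat two classes, a linear link and a known feature distribution. Softmax heads with many classes are not covered.
2. In Theorem 2, the benchmark knows the whole cost function, whose range is unrestricted.
3. For Euclidean-norm heads and regions of inverse-polynomial probability, we place the worst-case price between $2^{\Omega(\sqrt{\log n})}$ and $O(n^{1/6})$. We do not know whether it is polynomial.

## Appendix A: Basic Facts

If $h=\operatorname{sign}\hat f$, then

$$(-hf)_+\le|\hat f-f|.\tag{3}$$

If $|f|\le\frac12$, then $\mathbb E[z\mid x]=f(x)$ and $\mathbb E[z^2\mid x]\le\frac3{2\alpha}+\frac14\le\frac2\alpha$. Therefore

$$\mathbb E\bar w=w,\qquad \operatorname{Cov}(\bar w)\preceq2V.\tag{4}$$

For $\eta=\alpha(1+t)$ with $|t|\le1$, the bound $\alpha\le\frac12$ gives

$$\eta(1-\eta)\ge\alpha(1-t^2)/2.\tag{5}$$

Let $\mathbb P_w$ be the law of $D$. Bounding each Bernoulli KL divergence by the $\chi^2$ divergence and using (5), we obtain, for $\|w\|,\|w'\|\le\frac12$,

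$$\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le3\|w-w'\|_{V^{-1}}^2.\tag{6}$$

All our lower bounds on the price use the following lemma.

**Lemma 1.** *Let $b$ be a uniform sign independent of a pair $(\zeta,D)$, and let $\iota$ be a map preserving a distribution $U$. Put $\xi=\zeta$ if $b=1$ and $\xi=\iota(\zeta)$ otherwise. Suppose that $(\zeta,D)$ is within total variation $\frac14$ of $U\otimes\mathrm{law}(D)$. Then any prediction computed from $(\xi,D)$ and independent randomness differs from $b$ with probability at least $\frac14$. The assumption holds if $\zeta\sim U$ and $I(\zeta;D)\le\frac18$.*

*Proof.* Under the product law, $(\xi,D)$ is independent of $b$, so the error probability is $\frac12$. Returning to the true law changes it by at most $\frac14$. The last statement is Pinsker's inequality. ∎

## Appendix B: Proof of Theorem 1

**Upper bound.** For a $d\times d$ matrix $A$ and $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$, put

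$$K(A,\Omega)=\mathbb E\big[c\,(\|A\phi\|_V+\|(I-A)\phi\|_\Omega)\big].$$

By (3) and (4), the classifier $\operatorname{sign}\langle\bar w,A\phi(x)\rangle$ has excess risk at most

$$\mathbb E\big[c\,(\sqrt2\|A\phi\|_V+|\langle w,(I-A)\phi\rangle|)\big]\le\sqrt2K(A,ww^\top).\tag{7}$$

Fix $\Omega$. The function $u\mapsto\|u\|_V^2+\|\phi-u\|_\Omega^2$ is minimized at $u=A\phi$, where $A=(V+\Omega)^{-1}\Omega$. Its minimum equals $\|\phi\|_M^2$ for a matrix $M\succeq0$. The choices $u=0$ and $u=\phi$ show that $M\preceq\Omega$ and $M\preceq V$. Thus $M$ is feasible in (1), and $K(A,\Omega)\le\sqrt2\Psi(c)$.

The function $K$ is continuous, convex in $A$ and concave in $\Omega$, and $\Omega$ ranges over a compact convex set. The minimax theorem gives $\inf_A\max_\Omega K\le\sqrt2\Psi(c)$. By (7), $\mathfrak M(c)\le2\Psi(c)$.

**Lower bound.** Choose a $C^1$ function $\psi$ with $\psi(t)=t$ for $|t|\le\frac12$, $|\psi|\le\frac34$ and $|\psi'|\le1$. Extend the model to all $w\in\mathbb R^d$ by setting $\Pr(y=1\mid x)=\alpha(1+\psi(f_w(x)))$. By (5), the Fisher information of $D$ is at most $5V^{-1}$ at every $w$.

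Fix a learner and a test input $x$, and let $m(w)=\mathbb E_w[h(x)]$. Differentiating the likelihood and applying Cauchy–Schwarz gives

$$|\langle v,\nabla m(w)\rangle|\le\sqrt5\,\|v\|_{V^{-1}}\qquad\text{for all }v.$$

Let $\Omega$ be feasible in (1), and draw $w\sim\mathcal N(0,\epsilon^2\Omega)$ with $\epsilon=1/16$. Since $\Omega\preceq V$ implies $\Omega V^{-1}\Omega\preceq\Omega$, Gaussian integration by parts yields

$$\mathbb E[h(x)f_w(x)]=\epsilon^2\,\mathbb E\langle\Omega\phi,\nabla m(w)\rangle\le\sqrt5\,\epsilon^2\|\phi\|_\Omega .$$

Also $\mathbb E|f_w(x)|=\epsilon\sqrt{2/\pi}\,\|\phi\|_\Omega$. Markov's inequality gives $\Pr(\|w\|>\frac12)\le4\epsilon^2$, so by Cauchy–Schwarz this event contributes at most $2\epsilon^2\|\phi\|_\Omega$ to $\mathbb E|f_w(x)|$. Using $(-hf)_+=(|f|-hf)/2$, we get

$$\mathbb E\big[(-h(x)f_w(x))_+\,\mathbb I[\|w\|\le\tfrac12]\big]\ge\epsilon\Big(\frac{\sqrt{2/\pi}-\sqrt5\epsilon}2-2\epsilon\Big)\|\phi\|_\Omega\ge\frac{\|\phi(x)\|_\Omega}{80}.\tag{8}$$

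The extended model agrees with the original one when $\|w\|\le\frac12$. Multiply (8) by $c(x)$, integrate over $x$, and maximize over $\Omega$. ∎

## Appendix C: Proof of Theorem 2

**Upper bound.** Let $w_\perp=(I-\Pi)w$ and

$$\Omega_1=\Pi V\Pi/\kappa,\qquad \Omega_2=4w_\perp w_\perp^\top/\kappa .$$

By (2), both matrices have trace at most one, and $\Omega_1\preceq V$. Moreover $4\|w_\perp\|_{V^{-1}}^2\le n\lambda_{k+1}\le\kappa$, so $\Omega_2\preceq V$. By (7) with $A=\Pi$ and Theorem 1, the excess risk is at most

$$\sqrt\kappa\;\mathbb E\big[c\,(\sqrt2\|\phi\|_{\Omega_1}+\tfrac12\|\phi\|_{\Omega_2})\big]\le2\sqrt\kappa\,\Psi(c)\le160\sqrt\kappa\,\mathfrak M(c).$$

**Construction of the costs.** The price is at least one, so assume $\kappa>1$. Work in the eigenbasis of $\Sigma$, and put $\sigma_j^2=1/(n\lambda_j)$.

Let $k_0$ count the indices with $n\lambda_j\ge\kappa$. At $k=k_0$, the first and third terms in (2) are smaller than $\kappa$, so the second is at least $\kappa$. Let $k\le k_0$ now be the smallest index for which $T=\sum_{j\le k}\sigma_j^2\ge\kappa$. Then

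$$\kappa\le T\le2\kappa,\qquad \sigma_j^2\le1/\kappa\quad(j\le k).$$

Embed $\{\pm1\}^k$ in the first $k$ coordinates of $\mathbb R^d$. For $\omega\in\{\pm1\}^k$, let $Q_\omega$ be the law of independent signs $\xi_1,\dots,\xi_k$ with $\mathbb E\xi_j=\sigma_j\omega_j/4$. Its mean $\mu_\omega$ satisfies

$$\|\mu_\omega\|_V^2=\frac1{16}\sum_{j\le k}\sigma_j^4\le\frac18.\tag{9}$$

Write $\tilde\phi=\sqrt k\,\phi/\|\phi\|$. Since the features meet all directions, each $\xi\in\{\pm1\}^k$ has a set of inputs $S_\xi$ of positive probability on which $\|\tilde\phi-\xi\|\le\frac12$ and $\|\phi\|$ is bounded away from zero. These sets are disjoint. Define the bounded cost

$$c_\omega(x)=\sum_\xi\frac{Q_\omega(\xi)}{P(S_\xi)}\,\frac{\sqrt k}{\|\phi(x)\|}\,\mathbb I[x\in S_\xi].$$

The excess risk for $c_\omega$ equals $\mathbb E(-h(x)\langle w,\tilde\phi(x)\rangle)_+$, where $\xi\sim Q_\omega$ and $x\sim P(\cdot\mid S_\xi)$. Under this law, every $\|w\|\le\frac12$ satisfies

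$$\big\|\langle w,\tilde\phi-\mu_\omega\rangle\big\|_{L^2}\le\tfrac14+\big\|\langle w,\xi-\mu_\omega\rangle\big\|_{L^2}\le\tfrac34.\tag{10}$$

Consider the learner that always predicts $\operatorname{sign}\langle\bar w,\mu_\omega\rangle$. By (3), (4), (9) and (10),

$$\mathfrak M(c_\omega)\le\sqrt2\|\mu_\omega\|_V+\tfrac34\le\tfrac54.\tag{11}$$

**Cost-agnostic learners.** Draw $\theta\in\{\pm1\}^k$ and a sign $b$ uniformly and independently. Let $w_j=\sigma_j\theta_j/(2\sqrt T)$ for $j\le k$, and $w_j=0$ otherwise, so that $\|w\|=\frac12$. Use the cost $c_{b\theta}$. Since $\langle w,\mu_{b\theta}\rangle=b\sqrt T/8$, inequality (10) shows that the average excess risk is at least

$$\frac{\sqrt T}8\Pr(h(x)\ne b)-\frac34.\tag{12}$$

We may write $\xi=b\zeta$, where $\zeta\sim Q_\theta$ is independent of $D$ given $\theta$. Marginally, $\zeta$ is uniform.

We use the strong data processing inequality for the binary symmetric channel (Ahlswede and Gács 1976). It states that if $X$ is a sign and $X'$ is $X$ times a sign of mean $\rho$ independent of $(X,Z)$, then $I(X';Z)\le\rho^2I(X;Z)$. Applying it conditionally on $\zeta_{<j}$ gives

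$$I(\zeta;D)=\sum_jI(\zeta_j;D\mid\zeta_{<j})\le\sum_j\frac{\sigma_j^2}{16}I(\theta_j;D\mid\zeta_{<j})\le\sum_j\frac{\sigma_j^2}{16}I(\theta_j;D\mid\theta_{-j}).$$

The last step holds because $\theta_j$ is independent of $(\theta_{-j},\zeta_{<j})$, and $\zeta_{<j}$ is independent of $(\theta_j,D)$ given $\theta_{-j}$.

Mutual information is at most the average KL divergence to any reference law. Take as reference the head obtained from $w$ by setting coordinate $j$ to zero. Then (6) gives $I(\theta_j;D\mid\theta_{-j})\le3/(4T)$, and hence $I(\zeta;D)\le3/64$.

Lemma 1, with $\iota(\zeta)=-\zeta$, shows that (12) is at least $\sqrt\kappa/32-3/4$. With (11), this gives $\mathrm{Price}\ge\sqrt\kappa/40-3/5$. Since $\mathrm{Price}\ge1$, we conclude that $\mathrm{Price}\ge\sqrt\kappa/64$.

**Squared loss.** By (3), (8) and Jensen's inequality, the minimax squared loss is at least $\mathbb E[c\|\phi\|_\Omega^2]/6400$ for every feasible $\Omega$. At each $x$, the estimate $\langle\Pi\bar w,\phi\rangle$ has mean squared error at most $2\kappa\|\phi\|_{\Omega_1}^2+\frac\kappa4\|\phi\|_{\Omega_2}^2$. Thus the price is $O(\kappa)$.

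Conversely, replace the factor $\sqrt k/\|\phi\|$ in $c_\omega$ by its square. The loss becomes $\mathbb E(\tilde f-\langle w,\tilde\phi\rangle)^2$, where $\tilde f=\sqrt k\hat f/\|\phi\|$. The choice $\tilde f=\langle\bar w,\mu_\omega\rangle$ has loss at most $(5/4)^2$. By (3), (12) and Jensen's inequality, every cost-agnostic learner has average loss at least $(\sqrt\kappa/32-3/4)_+^2$. The price is also at least one, so it is $\Omega(\kappa)$. ∎

## Appendix D: Proof of Theorem 3

**Features.** Let $q=2^r=s^2$, let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Index the coordinates of $\mathbb R^d$ by $\mathbb F^{4r}$, so that $d=q^{4r}$ and $n=dq$.

An input is a pair $(\ell,g)$. Here $\ell(t)=a+ta'$ is a parametrized line in $\mathbb F^{4r}$ with $a'\ne0$, and $g$ is a univariate polynomial of degree at most $r$. Let $P$ be uniform, and set

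$$\phi(\ell,g)=q^{-1/2}\sum_{t\in\mathbb F}\chi(g(t))\,e_{\ell(t)} .$$

The values of $g$ at two distinct points are independent and uniform. Hence $\Sigma=I/d$ and $V=I/q$.

**Regions.** For each polynomial $F$ on $\mathbb F^{4r}$ of total degree at most $r$, define

$$R_F=\{(\ell,g):g=F\circ\ell\},\qquad u_F=d^{-1/2}\big(\chi(F(a))\big)_{a\in\mathbb F^{4r}},\qquad \mu_F=\sqrt{q/d}\;u_F .$$

Each region has probability $p=q^{-(r+1)}\ge n^{-1/3}$. Conditionally on $R_F$, the line $\ell$ is uniform and

$$f_w=q^{-1/2}\sum_t w_{\ell(t)}\,\chi(F(\ell(t))).$$

For $t\ne t'$, the points $\ell(t),\ell(t')$ form a uniform pair of distinct points, so the summands have nonpositive covariances. Thus, on $R_F$, the score $f_w$ has mean $\langle w,\mu_F\rangle$ and variance at most $\|w\|^2/d$.

**The cost-aware learner.** We have $\|\mu_F\|_V=d^{-1/2}$. By (3) and (4), predicting $\operatorname{sign}\langle\bar w,\mu_F\rangle$ gives excess risk at most $(\sqrt2+\frac12)\varepsilon$ for $c=\mathbb I_{R_F}$.

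To find $F$, the learner solves the linear equations $\hat F\circ\ell_i=g_i$ supplied by the training instances of cost one. There are $\binom{5r}r\le q^5\le n$ unknown coefficients. By the Schwartz–Zippel lemma, a polynomial $F'\ne F$ agrees with $F$ at a uniform point with probability at most $r/q\le\frac12$. So each training instance refutes $F'$ with probability at least $p/2$. Since $Np\ge q^{3r}$,

$$\Pr(\hat F\ne F)\le q^{q^5}e^{-q^{3r}/2}\le d^{-1/2}.$$

The excess risk never exceeds $p/2$, so using $\hat F$ in place of $F$ adds at most $\varepsilon/2$. This proves the first claim.

**Many independent lines.** For each $r$-element set $S\subset\{1,\dots,2r\}$, define the line

$$\ell_S(t)=(\mathbf 1_S,\ t\mathbf 1_S)\in\mathbb F^{2r}\times\mathbb F^{2r}.$$

For $0\le j\le r$, multiply the second-block variables of $j$ indices of $S$ by the first-block variables of its other indices. This monomial has degree $r$. It restricts to $t^j$ on $\ell_S$ and to zero on every other $\ell_{S'}$.

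The linear map $G\mapsto(G\circ\ell_S)_S$ is therefore onto. For a uniform polynomial $G$ of degree at most $r$, these $\binom{2r}r$ restrictions are independent and uniform. The same holds for the lines $L\circ\ell_S$ for any invertible affine map $L$, because $G\circ L$ is uniform.

**Cost-agnostic learners.** Draw $G$ and a sign $b$ uniformly and independently, and let $w=u_G/2$. Fix $a_0\in\mathbb F$ with $\chi(a_0)=-1$. Use the region $R_G$ if $b=1$ and $R_{G+a_0}$ otherwise. On this region $f_w=\frac b2\sqrt{q/d}$. The average excess risk is therefore $\frac{s\varepsilon}2\Pr(h(x)\ne b)$, where $x$ is drawn from the region.

With at most $sN$ instances, (6) with $w'=0$ gives $I(G;D)\le3sq/4\le q^{3/2}$. Independence of the restrictions implies

$$\sum_S I(G\circ L\circ\ell_S;D)\le I(G;D)\le q^{3/2}$$

for every $L$. If $L$ is uniform, each $L\circ\ell_S$ is a uniform line. Let $\zeta=(\ell,G\circ\ell)$, where $\ell$ is an independent uniform line. Then $\zeta\sim P$, and averaging over $L$ gives

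$$I(\zeta;D)\le\frac{q^{3/2}}{\binom{2r}r}\le\frac{2r+1}{2^{r/2}}\le\frac18\qquad(r\ge17).$$

Lemma 1, with $\iota(\ell,g)=(\ell,g+a_0)$, gives $\Pr(h(x)\ne b)\ge\frac14$. This proves the second claim. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** On a finite domain, a randomized learner is described by one prediction probability for each training set and test input. These descriptions form a compact convex set on which the excess risk is affine.

Fix $\delta>0$, put $m_c=\mathfrak M(c)+\delta$, and choose $\mathcal A_c$ with $\mathcal E(\mathcal A_c;c)\le m_c$. We seek one learner with $\mathcal E(\mathcal A;f,c)\le\sqrt{m_c}$ for all $(f,c)$. By the minimax theorem, it suffices to achieve $\mathbb E[\mathcal E(\mathcal A;f,c)/\sqrt{m_c}]\le1$ against each finitely supported distribution of $(f,c)$.

We use a vote of specialists (Freund et al. 1997). Let $a(x)=\mathbb E_c[c(x)/m_c]$. Inputs with $a(x)=0$ have zero cost almost surely and are omitted below. At any other $x$, draw $c'$ from the law of $c$ reweighted by $c'(x)/(m_{c'}a(x))$, and follow $\mathcal A_{c'}$.

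Let $e_f(x)\in[0,1]$ be the expectation of $(-h(x)f(x))_+$ for this learner when the truth is $f$. For every $f$,

$$\mathbb E_x[a(x)e_f(x)]=\mathbb E_{c'}\big[\mathcal E(\mathcal A_{c'};f,c')/m_{c'}\big]\le1 .$$

Since $c^2\le c$ and $e_f^2\le e_f$, Cauchy–Schwarz over $(f,c,x)$ gives

$$\mathbb E\frac{c\,e_f}{\sqrt{m_c}}\le\Big(\mathbb E\frac{c}{m_c\,a}\Big)^{1/2}\big(\mathbb E[a\,e_f]\big)^{1/2}\le1 .$$

Finally, let $\delta\to0$ and use compactness.

**Lower bound.** Let $p=n^{-1/3}$ and $d=\lceil16e^{np}/p^2\rceil$. Let $\phi(x)=x\in\{0,\pm1\}^d$ have independent coordinates, each equal to $+1$ with probability $p$ and to $-1$ with probability $p$. Use the costs $c_{j,b}=\mathbb I[x_j=b]$ for $j\le d$ and $b=\pm1$.

For $c=c_{j,b}$, the statistic $\hat a=(Np)^{-1}\sum_i z_ic(x_i)$ is unbiased for $\mathbb E[f_w\mid x_j=b]$. Its variance is at most $2/(np)=2p^2$. On the region, $\mathbb E|f_w-bw_j|\le2p\|w\|_1\le p$, and hence $\mathbb E|f_w-\mathbb E\hat a|\le2p$. Predicting $\operatorname{sign}\hat a$ shows that

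$$\mathfrak M(c)\le p\,(2p+\sqrt2p)\le4p^2.$$

Now draw an index $J$ and a sign $b$ uniformly and independently. Take $w=e_J/2$ and the cost $c_{J,b}$. The average excess risk is $\frac p2\Pr(h(b\zeta)\ne b)$, where $\zeta\sim P(\cdot\mid\zeta_J=1)$.

Let $\nu$ be the posterior of $J$ given $D$, and let $L_j$ be the likelihood ratio of $D$ under $e_j/2$ against $w=0$. Write $\mathbb E_0$ for expectation when $D\sim\mathbb P_0$ independently of $J$. Then $\mathbb E_0L_j^2\le(1+\alpha p)^N\le e^{np}$, so Cauchy–Schwarz gives

$$\mathbb E\|\nu\|^2=\mathbb E\nu_J=\mathbb E_0[L_J\nu_J]\le\sqrt{e^{np}/d}\le p/4 .$$

Given $D$, the density of $\zeta$ with respect to $P$ is $\sum_j\nu_j\mathbb I[\zeta_j=1]/p$. Its variance under $P$ is at most $\|\nu\|^2/p$. Thus $(\zeta,D)$ is within total variation $\frac12\sqrt{\mathbb E\|\nu\|^2/p}\le\frac14$ of $P\otimes\mathrm{law}(D)$. Lemma 1, with $\iota(\zeta)=-\zeta$, gives average excess risk at least $p/8$. ∎

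## References

Ahlswede, R.; and Gács, P. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6).

Ardeshir, N.; Deng, S.; Hsu, D.; and Liu, J. 2026. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922.

Barak, B.; Gopalan, P.; Håstad, J.; Meka, R.; Raghavendra, P.; and Steurer, D. 2015. Making the long code shorter. *SIAM Journal on Computing*, 44(5).

Bergam, N.; Deng, S.; and Hsu, D. 2026. The price of multi-group transductive learning. arXiv:2606.04423.

Bickel, P. J.; and Ritov, Y. 2003. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31(4).

Cai, T. T.; Low, M. G.; and Zhao, L. H. 2007. Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, 13(1).

Cao, K.; Wei, C.; Gaidon, A.; Arechiga, N.; and Ma, T. 2019. Learning imbalanced datasets with label-distribution-aware margin loss. In *NeurIPS*.

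Cortes, C.; Mao, A.; Mohri, M.; and Zhong, Y. 2026. Optimized deferral for imbalanced settings. arXiv:2604.27723.

Elkan, C. 2001. The foundations of cost-sensitive learning. In *IJCAI*.

Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and combining predictors that specialize. In *STOC*.

Ge, J.; Tang, S.; Fan, J.; Ma, C.; and Jin, C. 2024. Maximum likelihood estimation is all you need for well-specified covariate shift. In *ICLR*.

He, Y.-C.; Ding, Y.-X.; Ye, H.-J.; and Zhou, Z.-H. 2024. Learning only when it matters: Cost-aware long-tailed classification. In *AAAI*.

Kang, B.; Xie, S.; Rohrbach, M.; Yan, Z.; Gordo, A.; Feng, J.; and Kalantidis, Y. 2020. Decoupling representation and classifier for long-tailed recognition. In *ICLR*.

Lei, Q.; Hu, W.; and Lee, J. D. 2021. Near-optimal linear regression under distribution shift. In *ICML*.

Ma, C.; Pathak, R.; and Wainwright, M. J. 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51(2).

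Pathak, R.; Wainwright, M. J.; and Xiao, L. 2024. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52(6).

Rubinfeld, R.; and Sudan, M. 1996. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25(2).
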